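# Linear-scaling Langevin dynamics of metals with ground-state electrons, near thermal equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic probing estimates the forces in a metal with an error per atom that does not grow with system size. Accurate dynamics does not follow automatically, because at zero electronic temperature the exact force can be discontinuous and its dependence on distant atoms need not be summable. We prove that Langevin dynamics near equilibrium is nevertheless stable, uniformly in system size. Gradient-based probing with one random vector per step therefore reproduces local correlation functions at fixed times, to any prescribed site-averaged accuracy, at linear cost. The result covers short-range tight-binding solids with bounded smooth couplings, harmonically tethered coordinates, and positive friction and thermostat temperature. No gap, periodicity or localization is assumed. We require finite compressibility, which holds outside a set of chemical potentials of arbitrarily small measure. We give no rate in the accuracy.

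## I. INTRODUCTION

In Born–Oppenheimer molecular dynamics, classical coordinates $x\in\mathbb R^N$ determine a single-particle Hamiltonian $H(x)$, whose levels are filled up to a chemical potential $\mu$. At zero electronic temperature, the electronic energy and force are
$$\Omega(x)=\operatorname{tr}g(H(x)),\qquad F_i(x)=-\operatorname{tr}f(H)\,\partial_iH. \tag{1}$$
Here $g(y)=\min(y-\mu,0)$, and $f(y)$ equals $1$, $\frac12$ or $0$ for $y<\mu$, $y=\mu$ or $y>\mu$. We tether each coordinate by a spring and attach a thermostat with friction $\gamma>0$. In units where the mass, spring constant and thermostat temperature are one,
$$dx=p\,dt,\qquad dp=[F(x)-x-\gamma p]\,dt+\sqrt{2\gamma}\,dW. \tag{2}$$
The Gibbs state of $z=(x,p)$ is $\pi=\mathcal Z^{-1}e^{-U}dz$, where $U=\frac12\|z\|_2^2+\Omega$.

Wang, Chern, Batista and Barros [1] approximate the force by differentiating a stochastic estimate of the energy,
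$$\hat F(x,R)=-\nabla_x\operatorname{tr}R^\dagger\tilde g(H(x))R. \tag{3}$$
The function $\tilde g$ is a polynomial of degree $M$, the random matrix $R$ has $S$ columns, and one evaluation costs $O(NMS)$. They find that the error in each local density matrix element is independent of $N$, and infer that the dynamics of a metal can be simulated at linear cost. Noisy electronic forces are widely used in Langevin simulations [2–4].

This inference requires that small force errors have small effects on the motion, uniformly in $N$. Error analyses of stochastic estimators [5,6] do not address the question. For insulators, or at positive electronic temperature, density matrices and forces are exponentially local [7–9], and Gronwall's inequality gives stability. The classical theory of infinite particle systems rests on similar locality or summability assumptions [10,11]. The uniqueness theorems of Ref. [12] for infinite-dimensional Langevin operators concern Gibbs states with a density relative to a Gaussian, which an extensive energy does not provide. Ref. [13] compares molecular dynamics with quantum dynamics under smoothness assumptions. To our knowledge, no size-uniform stability result is available for metals at zero electronic temperature.

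There are two obstacles. The force can jump whenever a level crosses $\mu$. Moreover, the response of a clean $d$-dimensional metal decays like $r^{-d}$, so the total influence of one atom diverges logarithmically.

Our main result is that Eq. (2) is stable near equilibrium despite both obstacles. It follows that $M$, $S$ and the time step can be chosen independently of $N$. It also follows that the motion is nearsighted, a dynamical counterpart of the principle of Prodan and Kohn [14].

The difficulty can be seen by smoothing the step $f$ over a width $\eta$. The total influence is then of order $\ln(1/\eta)$, and a direct estimate lets errors grow at a rate of order $\ln^2(1/\eta)$. Arguments of Osgood–Yudovich type [15] tolerate a single logarithm, but not its square. We therefore multiply the friction by a large number $s$, which permits $\eta=e^{-cs}$. An extrapolation in $s$ then recovers the physical friction. It is stable because the Hamiltonian part of the generator is skew-symmetric near equilibrium.

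Measuring the skew part of a generator against its symmetric part follows Horváth, Tóth and Vető [16]. The extrapolation is in the spirit of the wave-equation and Stieltjes-vector criteria for self-adjointness [17,18]. We also use the entropy method [19], a coupling of Guillin and Wang [20], and forward–backward martingales [21].

## II. DYNAMICS WITH APPROXIMATE FORCES

### A. Model

Fix $\kappa\ge1$. We call a model *$\kappa$-local* if it has $n\le\kappa N$ orbitals and $H=\sum_aH_a(x)$, where:

- each Hermitian term $H_a$ involves at most $\kappa$ orbitals and $\kappa$ coordinates;
- each orbital and each coordinate appears in at most $\kappa$ terms;
- each $H_a$ is $C^3$, and it and its partial derivatives up to third order have norm at most $\kappa$.

The spectrum lies in $I=[-\kappa^2,\kappa^2]$, and we take $\mu\in I$. The dimension and the disorder are arbitrary. Bounded smooth local classical interactions can be included as filled core levels. Since $F$ is bounded, Girsanov's theorem gives a unique weak solution $Z_t$ of Eq. (2).

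Our only spectral hypothesis is finite compressibility down to a resolution $\delta$:
$$\ln\frac{\mathcal Z(\mu+\eta)\,\mathcal Z(\mu-\eta)}{\mathcal Z(\mu)^2}\le\Lambda N\eta^2\qquad\text{for all }\eta\ge\delta. \tag{4}$$
In every $\kappa$-local model, Eq. (4) holds for all $\delta$ once $\mu$ avoids a set of measure at most $4\kappa/\Lambda$ (Appendix A).

The initial law $\nu$ must have small excess free energy per coordinate,
$$D(\nu\|\pi)\le\delta N, \tag{5}$$
where $D$ is relative entropy. The Gibbs state itself qualifies. For finite-range models on a cubic lattice, suitable states can also be prepared at linear cost. Deleting the terms that join cubes of side $\ell$ changes $\Omega$ by $O(N/\ell)$. The Gibbs state of the cut model is a product over cubes, and has $D=O(N/\ell)$.

A *local observable* is a list $\phi=(\phi_1,\dots,\phi_N)$ of $C^2$ functions of $z$. Each depends on at most $\kappa$ variables, and each variable enters at most $\kappa$ of them. Their values and partial derivatives up to second order are bounded by $\kappa$. Given local observables $\phi^1,\dots,\phi^m$ and times $0\le t_1\le\dots\le t_m$, define
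$$\mathcal C_k(z)=\mathbb E\big[\phi^1_k(Z_{t_1})\cdots\phi^m_k(Z_{t_m})\,\big|\,Z_0=z\big]. \tag{6}$$
These correlation functions resolve both the site and the initial configuration.

### B. Smeared forces

A *$\delta$-smearing* is a smooth function $\tilde f$ such that $|\tilde f|\le2$ on $I$, and $|\tilde f-f|\le\delta$ at points of $I$ with $|y-\mu|\ge\delta$. The Fermi function at sufficiently low temperature is an example. Set $\tilde g(y)=\int_\mu^y\tilde f$. A tilde marks any quantity defined with $\tilde f,\tilde g$ in place of $f,g$.

**Theorem 1.** *Fix $\kappa,\gamma,\Lambda,\varepsilon>0$ and times $t_1,\dots,t_m$. There is a $\delta>0$, depending only on these, with the following property. For every $N$, every $\kappa$-local model satisfying (4), every initial law satisfying (5), every $\delta$-smearing, and all local observables,*
$$\frac1N\sum_{k=1}^N\int|\mathcal C_k-\tilde{\mathcal C}_k|\,d\nu\le\varepsilon. \tag{7}$$

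In particular, under these hypotheses the limit of zero electronic temperature is uniform in system size.

### C. Gradient-based probing

Take $\tilde f$ to be a polynomial $\delta$-smearing, and let $R$ have independent, equally likely entries $\pm S^{-1/2}$. At the start of each time step of length $h$, evaluate Eq. (3) and hold this force constant during the step. Equation (2) is then linear and can be sampled exactly in $O(N)$ operations. The matrix $R$ is either *fresh* at each step or *frozen* throughout. Let $\hat{\mathcal C}_k$ denote Eq. (6) for this scheme, with the expectation also taken over the probes.

**Theorem 2.** *In the setting of Theorem 1, one can choose $\delta$, $M$, $h$ and $S_0$, depending only on $\kappa,\gamma,\Lambda,\varepsilon$ and the times, so that (7) holds with $\hat{\mathcal C}$ in place of $\tilde{\mathcal C}$. This is true for fresh probes with any $S\ge1$, and for frozen probes with $S\ge S_0$.*

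A simulation with $S=1$ fresh probe, or $S_0$ frozen probes, thus costs $O(N)$. Appendix D derives Theorem 2 from Theorem 1.

### D. Nearsightedness and the thermodynamic limit

Call two coordinates or orbitals adjacent if they appear in the same term of $H$. The scheme takes boundedly many steps, each of bounded range. So $\hat{\mathcal C}_k$ depends on the Hamiltonian and the initial data only within an $N$-independent distance of the observed variables. By Theorem 2, the same is true of the exact $\mathcal C_k$, up to the error in Eq. (7).

**Corollary 3.** *Consider a translation-invariant, finite-range, $\kappa$-local model on growing tori, for which $N^{-1}\ln\mathcal Z$ converges as a function of $\mu$. Suppose the limit is twice differentiable at $\mu$, as it is for almost every $\mu$. If the Gibbs states converge locally, then so do all equilibrium time correlation functions of local observables.*

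*Proof.* The functions $N^{-1}\ln\mathcal Z$ are $\kappa$-Lipschitz, so they converge locally uniformly. Hence there is a $\Lambda$ such that, for each $\delta$, Eq. (4) holds for all large $N$. Apply Theorem 2 with $\nu=\pi$ and with lists of translates as observables. On large tori, $\hat{\mathcal C}_k$ is a fixed bounded continuous local function, so its expectation converges. The exact expectation stays within $\varepsilon$ of it, and $\varepsilon$ is arbitrary. ∎

## III. ERROR ANALYSIS

### A. Setting

This section proves Theorem 1. We use the Lorentzian smearing
$$f_\eta(y)=\frac12-\frac1\pi\int_\eta^\infty\operatorname{Re}\frac{d\omega}{y-\mu-i\omega},\qquad|f_\eta-f|\le\min\Big(1,\frac{\eta}{|y-\mu|}\Big), \tag{8}$$
and write $F_\eta$ for its force. It is a $\delta$-smearing when $\eta\le\delta^2$. In a fixed model, $F_\eta\to F$ pointwise and boundedly as $\eta\to0$, so the path laws converge by Girsanov's theorem. It therefore suffices to prove Eq. (7) for two arbitrary $\delta$-smearings.

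Suppose that no $\delta$ works, and take a sequence of counterexamples with $\delta\to0$. From now on, models, laws and observables stand for sequences, and $o(\cdot)$ and $\limsup$ are taken along the sequence. Constants, and parameters such as $\eta$, are fixed along it. Tildes refer to either of the two smearings.

Call $\nu$ *thermal* if $D(\nu\|\pi)=o(N)$. We repeatedly use the entropy inequality,
$$\int G\,d\nu\le D(\nu\|\pi)+\ln\int e^G\,d\pi. \tag{9}$$
Since $|\Omega|\le CN$, taking $G=\|z\|_2^2/4$ shows that thermal laws satisfy $\int\|z\|_2^2\,d\nu=O(N)$.

Call a $C^2$ map $u:\mathbb R^{2N}\to\mathbb R^N$ *regular* if there is a constant $C_u$ such that, at every $z$ and for $q=1,\infty$,
$$\|u\|_\infty\le C_u,\qquad\|u'[\xi]\|_q\le C_u\|\xi\|_q,\qquad\|u''[\xi,\zeta]\|_q\le C_u\|\xi\|_q\|\zeta\|_\infty. \tag{10}$$
Interpolation gives the same bounds for $q=2$. Local observables are regular, as are linear combinations and componentwise products of regular maps.

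The generator of Eq. (2) is $\gamma\mathcal O+A$, where
$$\mathcal O=\Delta_p-p\cdot\nabla_p,\qquad A=p\cdot\nabla_x+(F-x)\cdot\nabla_p.$$
Operators act componentwise. For regular $u$,
$$\|\mathcal Ou\|_2+\|Au\|_2+\|\tilde Au\|_2\le C\,C_u(\sqrt N+\|z\|_2). \tag{11}$$
To bound the Laplacian here, write it as the average of $u''[\xi,\xi]$ over random signs $\xi$ in the momentum directions.

Fix a thermal $\nu$ and a number $\lambda>0$, and set $B=\lambda-\gamma\mathcal O$. We use the forms
$$\langle u,v\rangle=\frac1N\int u\cdot v\,d\nu,\qquad\mathcal E(u,v)=\lambda\langle u,v\rangle+\gamma\sum_i\langle\partial_{p_i}u,\partial_{p_i}v\rangle,$$
and the seminorms
$$|u|_\nu=\limsup\frac1N\int\|u\|_1\,d\nu,\qquad|u|_{\mathcal E}=\limsup\mathcal E(u,u)^{1/2}.$$
The next three facts are proved in Appendices A and B.

**Lemma 4.** *For $0<\eta\le1$, the force $F_\eta$ is regular. There is a $K_0=K_0(\kappa)$ such that, whenever $x$ and $x^*$ differ in one coordinate,*
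$$\|F_\eta(x)-F_\eta(x^*)\|_1+\|F_\eta(x)\|_\infty\le K_\eta:=K_0[1+\ln(1/\eta)].$$

**Lemma 5.** *For thermal $\nu$, we have $|\tilde F-F|_\nu=0$ and $|F_\eta-F|_\nu\le C\sqrt\eta$, where $C=C(\kappa,\Lambda)$.*

**Lemma 6.** *For thermal $\nu$ and regular $u,v$,*
$$\langle u,Au\rangle=o(1),\qquad\langle v,Bu\rangle=\mathcal E(v,u)+o(1).$$

### B. Large friction

We first solve the resolvent equation at friction $s\gamma$ with exponential accuracy. It is essential that the exponent does not depend on the observable.

**Proposition 7.** *There is a $b=b(\kappa,\gamma,\lambda)>0$ with the following property. For each regular $\phi$ and all large $s$, there is a regular $u_s$ such that*
$$\|u_s\|_\infty\le C,\qquad|(sB-A)u_s-\phi|_\nu\le Ce^{-bs}. \tag{12}$$
*The constant $C$ depends on $\phi$ but not on $s$.*

*Proof.* Let $\eta=e^{-cs}$, with $c$ chosen below. Let $P_t$ be the semigroup of Eq. (2) with force $F_\eta$ and friction $s\gamma$, and set
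$$u_s=\int_0^1e^{-s\lambda t}P_t\phi\,dt.$$
The noise is additive, so the first and second variations of the flow solve linear ordinary differential equations. Since $F_\eta$ is regular, Gronwall's inequality in the $1$- and $\infty$-norms shows that $u_s$ is regular, with a constant depending on $s$. Clearly $\|u_s\|_\infty\le C_\phi$. The backward equation gives
$$(sB-A)u_s-\phi=-e^{-s\lambda}P_1\phi+(F_\eta-F)\cdot\nabla_pu_s.$$
By Lemma 5, Eq. (12) follows with $b=\min(\lambda,c/2)$ once we show that
$$\|\partial_{p_i}u_s\|_1\le4C_\phi\qquad\text{for all }i\text{ and }z. \tag{13}$$

Fix a vector of signs $\sigma$. Set $v_t=\sigma\cdot P_t\phi$ and $\Gamma(t)=\max_i\sup_z|\partial_{p_i}v_t|$. For each $i$, define a force $F^i$ by evaluating $F_\eta$ with $x_i$ replaced by zero, and then setting the $i$th component to zero. Lemma 4 gives $\|F_\eta-F^i\|_1\le K_\eta$. Let $Q_t$ be the semigroup with force $F^i$ and friction $s\gamma$. Under $Q_t$, coordinate $i$ is a damped harmonic oscillator, independent of all the others. Itô's formula gives
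$$v_t=Q_tv_0+\int_0^tQ_\tau\big[(F_\eta-F^i)\cdot\nabla_pv_{t-\tau}\big]\,d\tau. \tag{14}$$
The oscillator does not expand Euclidean distances. Thus $Q_tv_0$ is $2C_\phi$-Lipschitz in $p_i$.

For the integral we use a coupling as in Ref. [20]. Given $0<t\le1$, let $\xi(\tau)=\tau(1-\tau/t)^2$. Adding $a(\xi,\dot\xi)$ to the oscillator's path shifts its initial momentum by $a$, and leaves its initial position and its state at time $t$ unchanged. It amounts to adding the drift $a(\ddot\xi+s\gamma\dot\xi+\xi)/\sqrt{2s\gamma}$ to its Brownian motion. Note that $|\ddot\xi|\le4/t$, $|\dot\xi|\le1$ and $|\xi|\le1/t$. By the Cameron–Martin formula and Pinsker's inequality, for every bounded $\psi$ the function $Q_t\psi$ is Lipschitz in $p_i$ with constant $\chi(t)\sup|\psi|$, where
$$\chi(t)=\Big(\frac5t+s\gamma\Big)\sqrt{\frac t{2s\gamma}},\qquad\int_0^\infty e^{-s\lambda t}\chi(t)\,dt=\frac{C_1}s.$$
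Here $C_1$ depends only on $\gamma$ and $\lambda$.

Equation (14) now yields
$$\Gamma(t)\le2C_\phi+K_\eta\int_0^t\chi(\tau)\,\Gamma(t-\tau)\,d\tau.$$
The finite number $\Gamma_*=\sup_{t\le1}e^{-s\lambda t}\Gamma(t)$ therefore satisfies $\Gamma_*\le2C_\phi+(K_\eta C_1/s)\Gamma_*$. Choose $c=1/(4K_0C_1)$. Then $K_\eta C_1/s\le\frac12$ for large $s$, so $\Gamma_*\le4C_\phi$. Since $\sigma$ was arbitrary, Eq. (13) follows. ∎

### C. Extrapolation to the physical friction

The central step is to pass from large $s$ to $s=1$.

**Proposition 8.** *For every regular $\phi$ and every $\varepsilon>0$, there are regular $u,w$ with*
$$|w|_{\mathcal E}+|\phi-(B-A)u-Bw|_\nu\le\varepsilon.$$

*Proof.* For regular $w$, define
$$[w]=\inf\big\{|w^*|_{\mathcal E}+|Bw-Bw^*-(B-A)u|_\nu\big\},$$
where the infimum is over regular $u,w^*$. This is a seminorm, and $[w]\le|w|_{\mathcal E}$. Let $\theta\le1$ be the least constant such that $[w]\le\theta|w|_{\mathcal E}$ for all regular $w$. We will show that $\theta=0$.

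The idea is to integrate the auxiliary equation $B\dot w=Aw$ by Crank–Nicolson steps. This conserves $|w|_{\mathcal E}$ but increases $[w]$.

*Construction.* Let $w_0$ be regular, and assume for now that $Bw_0$ is also regular. Put $\alpha=\max(1,17/b)$. For a large integer $L$, let $s_l=\alpha(L+l)$ for $1\le l\le L$. Proposition 7, applied to $Bw_0$, gives regular maps $u_l$ with
$$\|u_l\|_\infty\le C,\qquad r_l:=(s_lB-A)u_l-Bw_0,\qquad|r_l|_\nu\le Ce^{-17L}.$$
In this proof $C$ does not depend on $L$.

Set $q_0=1$, and expand in partial fractions
$$q_l(y)=\prod_{k=1}^l\frac{s_k+y}{s_k-y}=(-1)^l+\sum_{k=1}^l\frac{c_{lk}}{s_k-y}.$$
The poles are equally spaced, so
$$|c_{lk}|=2s_k\prod_{j\le l,\ j\ne k}\frac{s_j+s_k}{|s_j-s_k|}\le4\alpha L\,\frac{(4L)^{k-1}}{(k-1)!}\,\frac{(4L)^{l-k}}{(l-k)!}\le4\alpha Le^{8L}.$$
Define $w_l=(-1)^lw_0+\sum_kc_{lk}u_k$, and let $d_{lk}=c_{lk}+c_{l-1,k}$ with $c_{l-1,l}=0$. Then
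$$v_l:=w_l+w_{l-1}=\sum_kd_{lk}u_k.$$
Comparing partial fractions in the identity $s_l(q_l-q_{l-1})=y(q_l+q_{l-1})$ gives
$$s_l(w_l-w_{l-1})=\sum_kd_{lk}(s_ku_k-w_0).$$
Applying $B$, we obtain
$$s_lB(w_l-w_{l-1})=Av_l+\rho_l,\qquad\rho_l=\sum_kd_{lk}r_k, \tag{15}$$
with
$$\|v_l\|_\infty\le CL^2e^{8L},\qquad|\rho_l|_\nu\le CL^2e^{-9L}. \tag{16}$$

*Conservation.* Pair Eq. (15) with $v_l$. For fixed $L$, Lemma 6 gives
$$\mathcal E(w_l,w_l)-\mathcal E(w_{l-1},w_{l-1})=s_l^{-1}\langle v_l,\rho_l\rangle+o(1).$$
Summing over $l$ and using Eq. (16),
$$|w_L|_{\mathcal E}^2\le|w_0|_{\mathcal E}^2+CL^4e^{-L}. \tag{17}$$

*Growth.* Equation (15) can be rearranged as
$$(s_l+1)Bw_{l-1}=(s_l-1)Bw_l+(B-A)v_l-\rho_l.$$
Hence $[w_{l-1}]\le\frac{s_l-1}{s_l+1}[w_l]+|\rho_l|_\nu$. Each ratio is at most $1-1/(2\alpha L)$, so
$$[w_0]\le e^{-1/(2\alpha)}\,\theta\,|w_L|_{\mathcal E}+CL^3e^{-9L}.$$
Insert Eq. (17) and let $L\to\infty$. This gives
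$$[w_0]\le e^{-1/(2\alpha)}\,\theta\,|w_0|_{\mathcal E}. \tag{18}$$

*Density.* Let $w$ be any regular map. Mehler's formula reads
$$e^{-tB}w=e^{-\lambda t}\,\mathbb E\,w\big(x,\;e^{-\gamma t}p+\sqrt{1-e^{-2\gamma t}}\,\xi\big),$$
with $\xi$ a standard Gaussian vector. It shows that $e^{-tB}w$ is regular with constant $e^{-\lambda t}C_w$. Put $w^\tau=\tau^{-1}\int_0^\tau e^{-tB}w\,dt$. Both $w^\tau$ and $Bw^\tau=(w-e^{-\tau B}w)/\tau$ are regular. By Eq. (11),
$$\|B(w^\tau-w)\|_2\le C(\sqrt N+\|z\|_2),\qquad\|w^\tau-w\|_2\le C\tau(\sqrt N+\|z\|_2).$$
Lemma 6 then gives $|w^\tau-w|_{\mathcal E}^2\le C\tau$. So Eq. (18) extends to every regular map.

Since $\alpha$ does not depend on $w_0$, we conclude that $\theta\le e^{-1/(2\alpha)}\theta$, and hence $\theta=0$. Finally, $\phi=Bw$ for the regular map $w=\int_0^\infty e^{-tB}\phi\,dt$. The statement $[w]=0$ is the proposition. ∎

### D. Correlation functions

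We now show that both smeared dynamics are approximated by one regular map. Write $\tilde P_t$ for either semigroup. Since $|\tilde\Omega-\Omega|\le C\delta N$, relative entropies with respect to $\pi$ and $\tilde\pi$ differ by $o(N)$. Relative entropy with respect to the invariant law $\tilde\pi$ cannot increase. Thus, for thermal $\nu$, the laws $\nu\tilde P_t$ are thermal uniformly in $t$.

*Resolvents.* Let $\tilde{\mathcal R}=\int_0^\infty e^{-\lambda t}\tilde P_t\,dt$, and let $\bar\nu$ be the average of the two laws $\lambda\nu\tilde{\mathcal R}$. By convexity $\bar\nu$ is thermal. Moreover, $|\tilde{\mathcal R}\psi|_\nu\le(2/\lambda)|\psi|_{\bar\nu}$ for any $\psi$.

Apply Proposition 8 with the law $\bar\nu$, writing $\phi=(B-A)u+Bw+r$. Dynkin's formula gives $u=\tilde{\mathcal R}(B-\tilde A)u$. Therefore
$$\tilde{\mathcal R}\phi-u=\tilde{\mathcal R}\big[(\tilde F-F)\cdot\nabla_pu+r+\lambda w-\gamma\mathcal Ow\big].$$
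In the seminorm $|\cdot|_\nu$, the first term vanishes by Lemma 5 and Eq. (10). The second is at most $2\varepsilon/\lambda$, and the third is at most $2\varepsilon/\sqrt\lambda$. Appendix C shows that, for every $a>0$,
$$|\gamma\tilde{\mathcal R}\mathcal Ow|_\nu\le a+\frac{2|w|_{\mathcal E}^2}{a\lambda}, \tag{19}$$
where $\mathcal E$ is formed with $\bar\nu$. Taking $a=\varepsilon$, we obtain $|\tilde{\mathcal R}\phi-u|_\nu\le C_\lambda\varepsilon$. The same $u$ serves for both smearings.

*One time.* By Eq. (11), $t\mapsto\tilde P_t\phi$ is uniformly Lipschitz in the norm $N^{-1}\int\|\cdot\|_1\,d\nu$. So $\tilde P_t\phi$ is within $C\varepsilon$ of its average over $[t,t+\varepsilon]$. Finite combinations of decaying exponentials are dense in $L^1(0,\infty)$. That average can thus be approximated by a finite combination of resolvents, with coefficients that are independent of the smearing and fixed along the sequence. It follows that, for any tolerance, one regular map approximates $\tilde P_t\phi$ in $|\cdot|_\nu$ for both smearings.

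*Several times.* We prove the same statement for $\tilde{\mathcal C}$ by induction on $m$. The Markov property gives $\tilde{\mathcal C}=\tilde P_{t_1}(\phi^1\tilde{\mathcal C}^*)$, where $\tilde{\mathcal C}^*$ involves $m-1$ observables. Apply the induction hypothesis with the average of the two laws $\nu\tilde P_{t_1}$. It gives a common regular approximation $\psi$ to the two functions $\tilde{\mathcal C}^*$. Then apply the one-time result to $\phi^1\psi$.

The difference between the two functions $\tilde{\mathcal C}$ therefore has seminorm zero. This contradicts the choice of the sequence and proves Theorem 1. ∎

## IV. CONCLUSIONS

For short-range tethered solids with finite compressibility, Langevin dynamics near equilibrium is stable under smearing of the Fermi step, uniformly in system size. In this setting, gradient-based probing gives the linear-scaling dynamics anticipated in Ref. [1], with electrons at zero temperature. The proof uses no spatial decay of the density matrix. It rests on the logarithmic influence bound, the scarcity of levels near $\mu$, and the variational principle for $\Omega$.

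The result has limits. Convergence is in law, at fixed times and on average over sites, and we have not quantified the dependence of the cost on $\varepsilon$. We do not treat zero friction, initial states far from equilibrium, liquids, spin dynamics, fixed electron number or self-consistent Hamiltonians. A practical rate is the most useful open problem.

## APPENDIX A: ELECTRONIC ESTIMATES

### 1. Compressibility

The function $\ln\mathcal Z(\mu)$ is convex, with slope between $0$ and $n$. Its second derivative is thus a positive measure $\varsigma$ of mass at most $\kappa N$. The left side of Eq. (4) is at most $\eta\,\varsigma([\mu-\eta,\mu+\eta])\le2\eta^2\varsigma^*(\mu)$, where $\varsigma^*$ is the centered maximal function. By the Hardy–Littlewood inequality, the set where $\varsigma^*>\Lambda N/2$ has measure at most $4\kappa/\Lambda$.

### 2. Proof of Lemma 4

For $j=1,2,3$, locality gives the operator-norm and trace-norm bounds
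$$\|H^{(j)}[\xi_1,\dots,\xi_j]\|\le C\prod_l\|\xi_l\|_\infty,\qquad\|H^{(j)}[\xi_1,\dots,\xi_j]\|_{\rm tr}\le C\|\xi_1\|_1\prod_{l>1}\|\xi_l\|_\infty. \tag{A1}$$
Write $F_\eta=-\nabla\Omega_\eta$, so that $\Omega_\eta'[\xi]=\operatorname{tr}f_\eta(H)H'[\xi]$. This gives $\|F_\eta\|_\infty\le C$. The same bound holds for $F$ and $\tilde F$.

Differentiate the resolvents in Eq. (8). The first two derivatives of $f_\eta(H(x))$, in directions of unit $\infty$-norm, then have operator norm at most $C_\eta$. Hence
$$|\Omega_\eta^{(j)}[\xi_1,\dots,\xi_j]|\le C_\eta\|\xi_1\|_1\prod_{l>1}\|\xi_l\|_\infty\qquad(j\le3).$$
These forms are symmetric, so duality gives Eq. (10) for $F_\eta$.

Now let $x$ and $x^*$ differ in one coordinate. Then $H(x)-H(x^*)$ has rank at most $\kappa^2$. So does the difference of the two resolvents at $\mu+i\omega$, whose norm is at most $C\min(\omega^{-1},\omega^{-2})$. Integrating over $\omega\ge\eta$,
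$$\|f_\eta(H(x))-f_\eta(H(x^*))\|_{\rm tr}\le C[1+\ln(1/\eta)].$$
At most $\kappa$ terms of $H$ change, so also $\|H'(x)[\xi]-H'(x^*)[\xi]\|_{\rm tr}\le C\|\xi\|_\infty$. Together with Eq. (A1), these bounds give
$$|\xi\cdot(F_\eta(x)-F_\eta(x^*))|\le C[1+\ln(1/\eta)]\,\|\xi\|_\infty.\qquad∎$$

### 3. Proof of Lemma 5

Let $\mathcal N_a(x)$ count the levels within $a$ of $\mu$. Displaying the dependence of $\Omega$ on $\mu$, set
$$G=2\Omega_\mu-\Omega_{\mu+2a}-\Omega_{\mu-2a}=\operatorname{tr}\,(2a-|H-\mu|)_+\ge a\,\mathcal N_a.$$
The Cauchy–Schwarz inequality gives
$$\int e^{G/2}\,d\pi\le\frac{\sqrt{\mathcal Z(\mu+2a)\mathcal Z(\mu-2a)}}{\mathcal Z(\mu)}.$$
For fixed $a>0$, Eqs. (4) and (9) therefore yield $\limsup N^{-1}\int\mathcal N_a\,d\nu\le4\Lambda a$.

By Eqs. (A1) and (8),
$$\|F_\eta-F\|_1\le C\operatorname{tr}|f_\eta-f|(H)\le C(\mathcal N_a+n\eta/a).$$
Taking $a=\sqrt\eta$ proves the bound for $F_\eta$. Likewise, $\|\tilde F-F\|_1\le C(\mathcal N_a+n\delta)$ once $\delta\le a$. Since $a$ is arbitrary, $|\tilde F-F|_\nu=0$. ∎

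## APPENDIX B: INTEGRATION BY PARTS NEAR EQUILIBRIUM

We prove Lemma 6. Let $X$ be a $C^1$ vector field on $\mathbb R^{2N}$ with $\|X\|_\infty\le C$ and $\|X'[\zeta]\|_\infty\le C\|\zeta\|_\infty$. For small $|\tau|$, the map $T=\mathrm{id}+\tau X$ is a diffeomorphism. The eigenvalues of $X'$ are bounded, so
$$\ln\det T'\ge\tau\operatorname{div}X-C\tau^2N.$$
The energy $\Omega(x)$ is the minimum of $\operatorname{tr}P(H(x)-\mu)$ over $0\le P\le1$, attained at $P=f(H(x))$. Use this $P$ as a trial state at the displaced point. Taylor's theorem and Eq. (A1) give
$$U(Tz)\le U(z)+\tau X\cdot(x-F,\,p)+C\tau^2N.$$
The function $G=U-U\circ T+\ln\det T'$ satisfies $\int e^Gd\pi=1$. By Eq. (9),
$$\tau\int\big[\operatorname{div}X-X\cdot(x-F,\,p)\big]\,d\nu\le o(N)+C\tau^2N.$$
Since $\tau$ may have either sign and be arbitrarily small, the integral is $o(N)$.

First take $X=(\nabla_pV,-\nabla_xV)$ with $V=u\cdot u/2$. The integrand is then $u\cdot Au$. Next take the field with no position components and with momentum components $v\cdot\partial_{p_i}u$. The integrand is then $v\cdot\mathcal Ou+\sum_i\partial_{p_i}v\cdot\partial_{p_i}u$. Both fields satisfy the required bounds by Eq. (10), and the two claims follow. ∎

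## APPENDIX C: FORWARD AND BACKWARD MARTINGALES

We prove Eq. (19) using the decomposition of Ref. [21]. First start the smeared process $\tilde Z$ from $\tilde\pi$. Stationary Langevin dynamics is reversible up to a change of sign of the momenta [22], so the reversed process has generator $\gamma\mathcal O-\tilde A$. Adding the forward and backward Dynkin formulas on $[0,t]$ gives
$$2\gamma\int_0^t\mathcal Ow(\tilde Z_\tau)\,d\tau=-\mathcal M_t^+-\mathcal M_t^-.$$
Each $\mathcal M_t^\pm$ is a functional of the path. In its own time direction, it is a stochastic integral $\sqrt{2\gamma}\int\sum_i\partial_{p_i}w\,dW_i$.

Let $J_t=\int_0^t\sum_i\|\partial_{p_i}w(\tilde Z_\tau)\|_2^2\,d\tau$. Apply Itô's formula to $(\|\mathcal M^\pm\|_2^2+a^2N)^{1/2}$. As a function of $\mathcal M^\pm$, this has gradient of norm at most one and Hessian at most $1/(a\sqrt N)$. It follows that
$$Y^\pm=\|\mathcal M_t^\pm\|_2-a\sqrt N-\frac{\gamma J_t}{a\sqrt N}$$
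is bounded above by a continuous martingale that starts at zero. By Eq. (10) with $q=2$, its quadratic variation is at most $2\gamma C_w^2t$. Thus $\mathbb E\,e^{\beta Y^\pm}\le e^{\gamma C_w^2\beta^2t}$ for all $\beta>0$.

Now start the process from $\nu$. Its path law has relative entropy $D(\nu\|\tilde\pi)=o(N)$ with respect to the stationary path law. Apply the entropy inequality on path space and optimize over $\beta$. This gives $\mathbb E_\nu Y^\pm\le\sqrt t\,o(\sqrt N)$, uniformly in $t$. Since $\|\cdot\|_1\le\sqrt N\|\cdot\|_2$,
$$\frac1N\,\mathbb E_\nu\Big\|\gamma\int_0^t\mathcal Ow(\tilde Z_\tau)\,d\tau\Big\|_1\le a+\frac{\gamma\,\mathbb E_\nu J_t}{aN}+\sqrt t\,o(1).$$
Integrating against $\lambda e^{-\lambda t}dt$, and using $\lambda\nu\tilde{\mathcal R}\le2\bar\nu$, gives Eq. (19). ∎

## APPENDIX D: PROBING AND TIME-STEP ERRORS

We prove Theorem 2. Take $\delta\le1$ from Theorem 1 with accuracy $\varepsilon/2$. By the Weierstrass theorem, some polynomial in $y-\mu$, with coefficients depending only on $\delta$ and $\kappa$, is a $\delta$-smearing. This fixes $\tilde g$ and $M$. Constants below may depend on this polynomial and on $t_m$, but not on $N$, $S$ or $h$.

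Each entry of $\tilde g(H)$ depends on boundedly many coordinates, and each coordinate affects boundedly many entries. Also $|(RR^\dagger)_{jk}|\le1$. Thus $\hat F(\cdot,R)$ has bounded components and is Lipschitz in the $2$-norm, uniformly in $R$. It is an average of $S$ independent estimates, each with mean $\tilde F$.

Drive the scheme $\hat Z$ and the smeared process $\tilde Z$ with the same Brownian motion and the same initial point. Their difference $\Delta_t$ is the time integral of the force difference, propagated by the damped oscillator flow, which is a contraction. Write $\lfloor\tau\rfloor$ for the start of the step containing $\tau$. The force difference is
$$\big[\hat F(\hat x_{\lfloor\tau\rfloor},R)-\hat F(\tilde x_\tau,R)\big]+\big[\hat F(\tilde x_\tau,R)-\tilde F(\tilde x_\tau)\big].$$
As in Sec. III, Eq. (5) implies $\mathbb E\|\tilde p_\tau\|_2^2\le CN$. The first bracket therefore has mean square at most $C(\mathbb E\|\Delta_{\lfloor\tau\rfloor}\|_2^2+Nh^2)$.

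The path $\tilde Z$ is independent of the probes. Given this path, the second bracket has mean zero and mean square at most $CN/S$. For fresh probes, its contributions from different steps are conditionally independent, so its time integral has mean square at most $CNh/S$. Gronwall's inequality now gives
$$\sup_{t\le t_m}\frac1N\,\mathbb E\|\Delta_t\|_2^2\le\begin{cases}C(h^2+h/S)&(R\text{ fresh}),\\[2pt] C(h^2+1/S)&(R\text{ frozen}).\end{cases}$$
Local observables are bounded and Lipschitz in the $2$-norm. Hence $N^{-1}\sum_k\int|\hat{\mathcal C}_k-\tilde{\mathcal C}_k|\,d\nu\le\varepsilon/2$ once $h$ is small and, in the frozen case, $S$ is large. ∎
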